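# Conditions for finite termination of the Diederich–Opper learning algorithm with linearly dependent patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local learning algorithm of Diederich and Opper converges to the projection matrix onto the span of the training patterns. We ask when it can reach this matrix in finitely many steps. On $N$ neurons, a spanning training set with this property exists if and only if $N$ is 1, 2 or a multiple of 4, and $O(N\log N)$ patterns suffice. For linearly independent patterns the same existence statement is Hadamard's conjecture. More generally, take any training set, with projection matrix $P$, and let $\Delta$ be the greatest common divisor of the Gram determinants of its maximal independent subsets. Allow the patterns to be repeated and padded with freely chosen auxiliary bits to length $N$. For all sufficiently large $N$, learning can be made to stop exactly at $P\oplus I$ if and only if $N$ is divisible by 4 and by every prime factor of $\Delta$.

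The pseudoinverse rule of Personnaz *et al* [12] takes the coupling matrix of an associative memory to be the projection onto the span of the patterns. Diederich and Opper [6] gave a local iteration for this matrix. Berryman *et al* [3] proved that the iteration also converges for linearly dependent patterns, to the same limit as for any maximal independent subset. They reported that, in their examples, filtering out the dependent patterns made learning slower.

Does learning ever actually finish? The iteration is a case of Kaczmarz's method [9], in which orthogonal patterns are known to give modes that disappear in one cycle [8]. We will see that an independent training set is learned in finite time only if it is orthogonal. A spanning set of this kind is a Hadamard matrix. Whether one exists for every $N$ divisible by 4 is open, the smallest unsettled order in [7] being 3452. Recent work gives $N-O(N^{3/4})$ orthogonal patterns [2], or $N$ nearly orthogonal ones [1], but neither gives termination on a spanning set.

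In the following we show that dependent patterns settle the question for every $N$, with a number of patterns within a factor $O(\log N)$ of the minimum. We then treat an arbitrary training set embedded in a large network and find an exact arithmetic criterion. Both results are instances of the matrix mortality problem [5]. The closest analogues we know concern repeated averaging, where finite termination also depends on the prime factors of the network size [11, 13]. Our necessity proofs use denominators in the same spirit. Most of our work lies in proving sufficiency.

We use the rule in the form studied in [3], with the diagonal couplings retained during learning. A training set is a list of patterns in $\{+1,-1\}^N$, presented cyclically, with repetitions allowed. Initially $J=0$. Presentation of $\xi$ changes $J$ by $N^{-1}(\xi-J\xi)\xi^T$, so that

$$I-J\;\to\;(I-J)Q_\xi \qquad Q_\xi\equiv I-N^{-1}\xi\xi^T. \tag{1}$$

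After $t$ presentations $(I-J)^T=Q_{\xi^t}\cdots Q_{\xi^1}$. We call such a product a *word* of length $t$. Note that $Q_{-\xi}=Q_\xi$, and that the transpose of a word is a word. We say that learning *terminates* if $J$ equals its limit after finitely many cycles. A word fixes every vector orthogonal to its patterns, so termination means that the word annihilates the span of the training set.

We begin with two elementary obstructions.

*Theorem 1.* (*a*) Learning terminates on a linearly independent training set if and only if the patterns are mutually orthogonal.

(*b*) After any finite sequence of presentations, $\dim\ker(I-J)\le1$ if $N$ is odd, and $\dim\ker(I-J)\le2$ if $N\equiv2\pmod 4$.

For (*a*), let $X$ have columns $N^{-1/2}\xi^\mu$, let $C=X^TX$, and let $L$ be the lower triangular part of $C$, including the diagonal. Forward substitution gives the standard formula $T=I-XL^{-1}X^T$ for one cycle [4]. Hence $TX=X(I-L^{-1}C)$. Termination makes $I-L^{-1}C$ nilpotent, so $\det C=\det L=1$. Since $C$ is positive definite with unit diagonal, the equality case of Hadamard's inequality gives $C=I$. The converse is immediate.

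For (*b*), write $\mathbb Z_{(\ell)}$ for the rationals with denominator prime to $\ell$. If $N$ is odd let $\Gamma=\mathbb Z_{(2)}^N$. If $N\equiv2\pmod4$ let $\Gamma$ be the submodule of vectors with even coordinate sum. In both cases $\Gamma$ contains all patterns, and $N^{-1}\xi\cdot v\in\mathbb Z_{(2)}$ for $v\in\Gamma$. Thus a word $T$ acts on $\Gamma/2\Gamma$, and the image of $T-I$ lies in the span of the classes of the patterns. For odd $N$ there is one such class. In the other case there are at most two, because patterns differing at an even number of sites are congruent modulo $2\Gamma$. So $T$ has rank at least $N-1$, respectively $N-2$, modulo 2, and therefore also over the rationals.

Part (*a*) fails for dependent patterns. The list $({+}{+}{+}{+})$, $({+}{+}{-}{-})$, $({+}{+}{+}{-})$, $({+}{+}{-}{+})$ has rank three and is learned in one cycle, although no three of its members are mutually orthogonal. Our main results show how far this goes.

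*Theorem 2.* There is a training set spanning $\mathbb R^N$ on which learning terminates if and only if $N$ is 1, 2 or a multiple of 4. In that case there is one with $O(N\log N)$ patterns which is learned in a single cycle.

Now let $f^1,\ldots,f^p$ be arbitrary $k$-bit patterns, with span $E$ and projection matrix $P$. Define

$$\Delta\equiv\gcd_{\mathcal I}\ \det\,(f^\mu\cdot f^\nu)_{\mu,\nu\in\mathcal I} \tag{2}$$

where $\mathcal I$ runs over the maximal linearly independent subsets. An *extension* is an $N$-bit pattern whose first $k$ bits, the *visible* ones, form one of the $f^\mu$. The other $N-k$ bits are auxiliary.

*Theorem 3.* There are constants $N_0$ and $K$, depending on $f^1,\ldots,f^p$, such that for $N\ge N_0$ the following are equivalent.

(*a*) Some finite sequence of extensions produces $J=P\oplus I_{N-k}$.

(*b*) Some sequence of at most $KN\log N$ extensions does so.

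(*c*) $N$ is divisible by 4 and by every prime factor of $\Delta$.

We first dispose of necessity. In both theorems the condition modulo 4 follows from theorem 1(*b*). Let $\Lambda$ be the lattice generated by the $f^\mu$. The coordinates of the $f^\mu$ in a basis of $\Lambda$ form an integer matrix whose maximal minors have greatest common divisor 1. Each determinant in (2) is the square of such a minor times the Gram determinant of the basis. Hence $\Delta$ is the Gram determinant of $\Lambda$.

Suppose a prime $\ell$ divides $\Delta$ but not $N$. There is then an $x\in\Lambda\setminus\ell\Lambda$ with every $f^\mu\cdot x$ divisible by $\ell$. For each extension $\xi$, the map $Q_\xi$ preserves $\Gamma=(\Lambda\oplus\mathbb Z^{N-k})\otimes\mathbb Z_{(\ell)}$ and fixes $(x,0)$ modulo $\ell\Gamma$. No word of extensions can annihilate $(x,0)$, so (*a*) implies (*c*).

From now on $N=4m$. The constructions rest on annihilating one particular vector, the indicator $1_S$ of a set of sites, with a short word.

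*Lemma 1.* Let $m\ge167$, and let $s$ be the power of two with $m\le s<2m$. Partition the sites into sets $S$, $A$, $B$ with $|S|=s$ and $|A|=m$. There is a word of length $O(\log N)$ which annihilates $1_S$ and whose patterns are constant on $S$ and constant on $A$. If $s<4m/3$, the patterns can also be taken constant on a prescribed subset of $B$ of size at most $m/5$.

We prove this lemma last. Its purpose is to let the network imitate the presentation of shorter patterns. Below, a sign vector on a set of sites is understood to vanish elsewhere.

*Lemma 2.* Let $w$ divide $m$, with $m/w\ge167$, and let $s\in[m,2m)$ be $w$ times a power of two. Let $S$ and $A$ be disjoint sets of sizes $s$ and $m$, and let $\theta$ be a sign vector on $A$. Divide $S$ into $2^j$ equal blocks carrying sign vectors $\eta_1,\ldots,\eta_{2^j}$. There is a word of length $O(2^j\log N)$ which acts as

$$v\to v-\sum_i\frac{\eta_i\cdot v}{\eta_i\cdot\eta_i}\,\eta_i \tag{3}$$

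on all $v$ supported on $S\cup A$ with $\theta\cdot v=0$. Its patterns equal $\pm\theta$ on $A$ and $\pm\eta_i$ on block $i$.

To see this, apply lemma 1 to a network of size $N/w$ and replace each neuron by $w$ copies. The resulting word annihilates $1_S$. It fixes every vector supported on $S\cup A$ with zero sum on both $S$ and $A$. By changing the signs of neurons we obtain, for any sign vector $\sigma$ on $S$, a word acting on the vectors in the lemma as $v\to v-s^{-1}(\sigma\cdot v)\sigma$. Use in turn $\sigma=\sum_iH_{ai}\eta_i$ for $a=1,\ldots,2^j$, where $H$ is Sylvester's Hadamard matrix of order $2^j$. These vectors are an orthogonal basis of the span of the $\eta_i$, which gives (3). When $w=1$ the last assertion of lemma 1 carries over.

*Lemma 3.* Let $m\ge167$, and let $V$ be a set of $k\le m/5$ sites, with $k$ a power of two. There is a word $\Pi$ of length $O(N\log N)$, with patterns constant on $V$, which annihilates every vector constant on $V$.

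Work in the space of vectors constant on $V$. Divide the sites into quarters $A_1,\ldots,A_4$, with $V\subset A_1$. Let $Z$ and $A$ be distinct quarters, and consider vectors supported on $Z\cup A$ with zero sum on $A$. We first erase their part on $Z$.

Take $w=1$, and choose $S\supset Z$ of size $s$, disjoint from $A$. We can arrange that $V\subset S$ or $V\subset A$, except possibly when $s<m+k$. In that case $s<4m/3$, and we make $V$ the prescribed subset of $B$. Divide $S$ into blocks of size $k$, one of which is $V$ if $V\subset S$. For each row of Sylvester's matrix of order $k$, apply lemma 2 with that row on every block other than $V$, and with $1_V$ on the block $V$ if it occurs. This erases everything on $S$ and changes nothing on $A$. It takes $O(N\log N)$ presentations.

Four orthogonal patterns constant on the quarters have the effect of subtracting the mean on each quarter. Follow them by two erasures, with $(Z,A)=(A_1,A_2)$ and then $(A_2,A_1)$. The resulting word $T$ annihilates all vectors supported on $A_1\cup A_2$. Similarly, a word $T'$ annihilates all vectors supported on $A_3\cup A_4$. The range of $T^T$ is orthogonal to the kernel of $T$, and so is supported on $A_3\cup A_4$. Therefore

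$$\Pi\equiv T'T^T \tag{4}$$

has the required property.

Taking $k=1$ proves theorem 2 for $N\ge668$. For smaller $N$ we use the fact that Hadamard matrices exist in orders 1, 2 and every multiple of 4 below 668, the last case having been settled in [10].

We turn to the implication from (*c*) to (*b*) in theorem 3. The idea is to copy the initial error onto auxiliary neurons, let the visible error become small, and then use the copy to cancel what remains.

We may assume that $k\ge2$ is a power of two. Indeed, we can declare $j$ auxiliary neurons visible and replace each $f^\mu$ by all its $2^j$ continuations. The new lattice lies between $\Lambda\oplus\mathbb Z^j$ and twice that lattice, so the odd prime factors of $\Delta$ are unchanged. By changing signs we may also assume $f^1=1_V$, where $V$ is the visible set.

Up to sign, the patterns of $\Pi$ are now extensions. This word restricts a vector to $V$ and subtracts its mean there. It thus maps $E\oplus\mathbb R^{N-k}$ into $E\oplus0$, and annihilates $0\oplus\mathbb R^{N-k}$. It suffices to find a word $W$ of extensions, of length $O(N\log N)$, with

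$$W(E\oplus0)\subset0\oplus\mathbb R^{N-k} \tag{5}$$

since $\Pi W\Pi$ then annihilates $E\oplus\mathbb R^{N-k}$.

Let $w$ be the product of the odd primes dividing $\Delta$. By (*c*), $w$ divides $m$. Fix $y=2^jw$ with $j\ge3$ and $y\ge k+2p+2$, and put $b=y/2$. For large $N$, lemma 2 lets us perform

$$v\to v-c\,\eta\qquad c=y^{-1}\eta\cdot v \tag{6}$$

for any sign vector $\eta$ on $y$ sites, in $O(N\log N)$ presentations. We take $\eta$ as one block and place the other blocks where $v$ vanishes. The rest of $v$ must lie in $A$ and be orthogonal to $\theta$. The number of steps (6) we use will be independent of $N$, so for large $N$ there is always room for $A$ and $S$.

A *register* is a pair of auxiliary sites holding values $(z,-z)$, and $z$ is its content. Distinct registers are disjoint. A register that has never been used is *fresh* and has content zero. Starting from $(x_0,0)$ with $x_0\in E$, our vector will always consist of a visible part $x$ and some registers. On a register, $\eta$ will be zero or $\pm(1,-1)$, with the sign at our disposal. We use two kinds of step.

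In a *visible step*, $\eta$ consists of some $f^\mu$ and $(y-k)/2\ge p+1$ registers. If their signed contents total $z$, then

$$c=y^{-1}(f^\mu\cdot x+2z)\qquad x\to x-cf^\mu \tag{7}$$

and each fresh register used acquires content $\pm c$. Here we take $\theta=1_A$, which is orthogonal to the other registers.

In a *register step*, $\eta$ consists of $b$ registers, none of which took part in the latest visible step. If their signed contents total $z$, each fresh one among them acquires content $\pm z/b$, and $x$ is unchanged. Here $V\subset A$. We let $\theta$ agree with the vector $\eta$ of the latest visible step on its support, and equal $+1$ on the rest of $A$. That step left $v$ orthogonal to its $\eta$, so $\theta\cdot v=0$. In both kinds of step, every pattern presented is an extension up to sign.

Begin with a cycle of visible steps through $f^1,\ldots,f^p$, using only fresh registers. Its coefficients $c_1,\ldots,c_p$ are linear forms in $x_0$, and each is now held in a register. Since $\Delta$ is invertible in $\mathbb Z[1/b]$, inverting the Gram matrix of a basis of $\Lambda$ gives numbers $M_{\mu\nu}\in\mathbb Z[1/b]$ such that

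$$x=\sum_\mu\hat c_\mu(x)f^\mu\qquad\hat c_\mu(x)\equiv\sum_\nu M_{\mu\nu}\,f^\nu\cdot x \tag{8}$$

for all $x\in E$. By (7), each $f^\mu\cdot x_0$ is an integer combination of the $c_\nu$. Hence $x_0=\sum_\nu c_\nu\beta^\nu$, for fixed vectors $\beta^\nu\in E$ with entries in $\mathbb Z[1/b]$.

Run $t\ge1$ further cycles with fresh registers. The visible part becomes $x=R^{t+1}x_0$, where $R$ is the product of the matrices $I-y^{-1}f^\mu(f^\mu)^T$. Each factor shortens every vector not orthogonal to $f^\mu$ and fixes the others, so $R$ is a strict contraction on $E$. By (7) and (8), one last cycle will make the visible part vanish if its step $\mu$ reads the register total

$$z_\mu=\tfrac12\Big[y\,\hat c_\mu(x)-f^\mu\cdot\Big(x-\sum_{\nu<\mu}\hat c_\nu(x)f^\nu\Big)\Big]\equiv\alpha^\mu\cdot x. \tag{9}$$

The vectors $\alpha^\mu$ are fixed and have entries in $\mathbb Z[1/b]$. Thus

$$z_\mu=\sum_\nu\gamma_{\mu\nu}c_\nu\qquad\gamma_{\mu\nu}=\alpha^\mu\cdot R^{t+1}\beta^\nu. \tag{10}$$

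The $\gamma_{\mu\nu}$ are exponentially small in $t$, and lie in $b^{-\lambda}\mathbb Z$ for a positive integer $\lambda=O(t)$. It remains to prepare a register holding each $\gamma_{\mu\nu}c_\nu$ before the last cycle begins.

A register step turns one register of content $z$ into $b-1$ registers of content $z/b$. After $g$ generations we have $(b-1)^g$ registers of content $\epsilon=b^{-g}c_\nu$. Let $\delta$ be an integer with $|\delta|\le b/2$. From a register of content $z$ and $|\delta|$ of these small ones, a register step produces $(z+\delta\epsilon)/b$. There is room for a fresh register because $b/2+2\le b$.

Every integer $n$ with $|n|\le b^\lambda/2$ has an expansion in base $b$ with $\lambda$ such digits $\delta$. Starting from $z=0$ and feeding in the digits, lowest first, we obtain $nb^{-\lambda}\epsilon$. All the required registers can therefore be prepared if

$$(b-1)^g\ge p\lambda b\qquad|\gamma_{\mu\nu}|\le\tfrac12b^{-g}. \tag{11}$$

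The first condition holds with $g=O(\log t)$, and the second then holds for large $t$. None of these choices depends on $x_0$ or $N$. This proves (5), and with it theorem 3.

It remains to prove lemma 1. Put $r=2m-s$, so that $2\le r\le m$ and $|B|=m+r$. We follow a vector $v$, initially a multiple of $1_S$, and rescale it freely. The *level* of site $i$ is $a_i=(|v_i|-1)/2$. For a pattern $\xi$, put $d_i=(\xi_iv_i-1)/2$. Choosing $\xi$ amounts to orienting each site *inward*, with $d_i=a_i$, or *outward*, with $d_i=-1-a_i$. We have

$$\xi\cdot v=N+2\sum_id_i. \tag{12}$$

All sites of $S$ will be treated alike, as will all sites of $A$. We use two moves.

A *doubling* requires $\sum_id_i=-m$. Then $\xi\cdot v=N/2$, and we replace $v$ by $2Q_\xi v=2v-\xi$. The new levels are $\max(2d_i,-1-2d_i)$. Thus a level $a\ge0$ becomes $2a$ at an inward site and $2a+1$ at an outward site.

A *shift* on a set $U$ requires

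$$\sum_{i\in U}d_i=m\qquad\sum_{i\notin U}d_i=-m. \tag{13}$$

Let $\xi'$ equal $\xi$ on $U$ and $-\xi$ elsewhere. Then $\xi\cdot v=\xi'\cdot(v-\xi)=N$, so $Q_{\xi'}Q_\xi v=v-\xi-\xi'$. Sites outside $U$ are unchanged, and the new levels in $U$ are $\max(d_i-1,-d_i)$. Thus an inward site of level at least 1 is lowered by one, and an outward site is raised by one.

Apart from the initial state, levels in $B$ will be non-negative integers. We call the sites of $B$ zeros, ones, twos and so on, according to level. Suppose that $G\subset B$ has levels at most $\bar a\le7$, and contains either $2\bar a$ zeros, or two zeros and four ones. Then

$$\sum_{i\in G}d_i\ \text{ takes every integer value from }-\sum_{i\in G}(a_i+1)\ \text{ to }\ \sum_{i\in G}a_i. \tag{14}$$

Indeed, turning a site outward lowers the sum by $2a_i+1\le2\bar a+1$, and the named sites fill the gaps. The interval in (14) contains 0. If $\sum_G(2a_i+1)\ge m$, it also contains $D$ or $D-m$ for every integer $D\in[0,m]$.

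Suppose that $A$ has level 0 and $S$ has level $-D/s$, where $D$ is an integer with $0\le D\le s/2$. Consider a change of the levels in $B$, by at most one each, which lowers

$$\Phi\equiv\sum_{i\in B}\tfrac12a_i(a_i+1) \tag{15}$$

by exactly $m$. *Such a change is a shift, provided the unchanged sites of $B$ can be oriented with sum $D$ or $D-m$.* For the changed sites satisfy the first equation in (13). The second holds with $S$ inward and $A$ outward or inward, respectively.

We call $v$ *regular* if $A$ and $S$ have the levels just described and $B$ consists of three parts:

- six *counter* sites, of level 0 or 1;
- at least twelve further zeros;
- $h\ge m-16$ *main* sites, of level 1, 2 or 3, of which $q$ have level at least 2, where

$$4q+3h-2m-D\ge104. \tag{16}$$

Our first task is to reach a regular vector. Start with $v=(N/s)1_S$ and present the pattern with all entries $+1$. Now $S$ has level $r/s$, and every other site has level 0. Perform a doubling with $A$ and $r$ sites of $B$ outward, and everything else inward. Then $S$ has level $2r/s$, $A$ has level 1, and $B$ consists of $r$ ones and $m$ zeros.

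Let $n=r$ if $r\le2m/5$, and $n=\lfloor m/3\rfloor\ge55$ otherwise. Orient $S$ and $A$ inward and $B$ outward. Let $U$ consist of $S$, $A$, $r-n$ ones and $2n$ zeros. Then (13) holds. After this shift, $A$ has level 0 and $S$ has level $\max(2r/s-1,-2r/s)$, while $B$ has $r-n$ twos, $3n$ ones and $m-2n$ zeros. There are three cases.

(i) If $r\le2m/5$, then $D=2r$. Perform a doubling with $S$, $A$, twelve zeros and $2r-4$ ones inward, and the rest outward. The sum over $B$ is $2r-m$, as required. Take six of the resulting $m-2r-12$ ones as the counter. Now $h=m+r-18$, $q=3r$ and $D\le4r$. The left side of (16) is at least $m+11r-54>104$.

(ii) If $2m/5<r\le2m/3$, take six zeros as the counter. Here $h=r+2n$, $q=r-n$ and $D\le2r$. The left side of (16) is at least $5r-2m+2n>110$.

(iii) If $r>2m/3$, then $S$ has level $(3r-2m)/s\in(0,1]$. Perform another shift, with $U$ consisting of $S$, $m-r$ twos and $m-r$ ones, all inward. Orient $A$ outward, and use (14) to orient the rest of $B$ with sum 0. Take six zeros as the counter. Now $h=2r-m+2n$, $q=2r-m-n$ and $D\le3r-2m$. The left side of (16) is at least $11r-7m+2n>110$.

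In each case $v$ is regular. Case (iii) is the case $s<4m/3$, and in it at least $m/3\ge m/5+18$ sites of $B$ have been zeros throughout. We place the prescribed subset among them. After the first shift we keep it inward and unchanged, so that it contributes nothing to any sum, and we exclude it from all choices. All patterns are then constant on it.

Next we describe a *round*, which takes one regular vector to another. It consists of a doubling followed by shifts. From the zeros outside the counter choose six as a *new counter*, four as *spares*, and two which will remain zeros.

For the doubling, the sum over $B$ must be $D-m$. Start with the spares outward and everything else inward. Turn the main sites outward, in increasing order of level, until the sum over $B$ first becomes at most $D-m+6$. This does happen, since turning all of them gives at most $2-2h<-m$. Each turn lowers the sum by at most 7, so the new counter can make the sum exactly $D-m$. After the doubling the main levels lie between 2 and 7. The spares are ones, the new counter has levels at most 1, and the old counter has levels at most 2. Also

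$$D\to\min(2D,s-2D). \tag{17}$$

For each subsequent shift, list the following sites in order:

1. the non-zero sites of the old counter;
2. the non-zero spares, provided two shifts have already been made in this round and no main level exceeds 4;
3. the main sites of level at least 2, in decreasing order of level.

Let $\kappa$ be the number of ones in the new counter. Lower the sites along the list until the total of their former levels first reaches $m-\kappa$. The total is then $m-\kappa+\kappa'$, with $0\le\kappa'\le6$. Reset the new counter to contain $\kappa'$ ones. This lowers $\Phi$ by exactly $m$. The round ends as soon as at least three shifts have been made and no main level exceeds 3. By then the old counter and the spares are zeros. Since $\Phi\le28|B|\le56m$, a round has bounded length.

Assume for the moment that the list never runs out. The unchanged sites then satisfy (14). Until the spares are lowered, they include two zeros and four ones. From then on they include eight zeros, and all levels are at most 4. They also include at least $h-(m+6)/2\ge m/3$ main sites, each with $2a_i+1\ge3$. So every one of these changes is a shift.

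Call a shift *deep* if it gets past the main sites of level at least 4. We claim that a round has at most three deep shifts, counting one in which the list runs out. Suppose the doubling creates a seven, and let $h_3$ be the number of threes before the doubling. Just before the first three was turned outward, the sum over $B$ exceeded $6-m$ and was at most $2+3h_3-2(h-h_3)$. Hence $5h_3\ge m-27$, and so $6h_3\ge m$. While a seven remains, these $h_3$ sites all have level at least 6, so no shift is deep. Once the highest level is at most 6, each deep shift lowers it, until it is at most 3. Any further shift occurs only in a round with three shifts in all. This proves the claim.

Say that a main site *pays* its current level whenever it is lowered in a deep shift. The total paid is at most $3(m+6)$. Let $u$ be the number of main ones left inward in the doubling. These become twos, and the other main sites reach level at least 3. If $u>0$, all $q$ higher sites were left inward too, so

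$$-4+u-2(h-q-u)+2q\le D-m+6. \tag{18}$$

Let $q'$ be the value of $q$ at the end of the round, and suppose $q'<h$. Each of the $h-u$ sites that reached level at least 3 has paid at least 3. It did so either on passing from level 3 to level 2, or in the last shift that lowered a main two. Each of the $h-q'$ sites that ended at level 1 has paid a further 2. Thus

$$5h-3u-2q'\le3m+18. \tag{19}$$

Use $h\ge m-16$ if $u=0$, and (18) if $u>0$. Together with (16) this gives

$$2q'\ge\min(2m-98,\ 4q+3h-2m-D-28)\ge76. \tag{20}$$

This bound also holds when $q'=h$. It implies $4q'+3h\ge3m+104$, so (16) is restored.

The same count shows that the list cannot run out. If it did, regard all its sites as lowered in that shift. Fewer than $m/2$ main sites were listed, so an earlier shift lowered a main two, together with every main site of level at least 3. A listed site of level at least 3 has therefore paid at least $4+3$. Every other main site has paid 2, and a further 3 unless it is one of the $u$ sites. This gives (19) with $q'=0$, which contradicts (20). Every round therefore ends with a regular vector.

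Now run $\log_2s+1$ rounds. By (17), each round multiplies $D$ by $\pm2$ modulo $s$. The last round thus starts with $D=0$ and $q\ge38$. By (20), it ends with $2q\ge\min(2m-98,m+76)$, and hence

$$\Phi\ge h+2q>2m. \tag{21}$$

We also need $\Phi$ to be a multiple of $m$. After the very first presentation, $|v|^2=N^2/s-N$. A doubling changes $|v|^2$ to $4|v|^2-N$, and a shift lowers it by $2N$. After $j$ doublings, $|v|^2-4^jN^2/s$ is therefore an odd multiple of $N$. We now have $j>\log_2s$, so $|v|^2$ itself is an odd multiple of $N$. Since $D=0$, we have $|v|^2=N+8\Phi$. Hence $m$ divides $\Phi$.

While $\Phi\ge3m$, continue to make shifts with the counter as before, now listing all non-zero main sites in decreasing order of level. The list is long enough, because its levels are at most 3 and so total at least $(\Phi-6)/2\ge m$. By (14), the twelve zeros let us orient the unchanged sites with sum $0=D$. When $\Phi=2m$, no three remains. For otherwise the only main sites lowered would have been threes, and (21) would still hold.

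There are now at most $2m/3$ twos. Choose $m$ sites of $B$ which include all the twos and omit at least two zeros. Change these $m$ sites to level 1 and the rest of $B$ to level 0. This lowers $\Phi$ by $m$, and it is a shift by (14). One more shift lowers the $m$ ones to zeros. Every site now has level 0, so $v$ is itself a pattern, and presenting it annihilates it. We have used $O(\log N)$ presentations, and lemma 1 is proved.

Finally, let us return to the linear independence filter. By [3], discarding dependent patterns has no effect on the limiting couplings. It can, however, remove determinants from the greatest common divisor (2). For example, the five 5-bit patterns with exactly one negative entry are independent, and have $\Delta=2^8\cdot3^2$. The pattern $({+}{+}{+}{+}{+})$ is one third of their sum, and including it gives $\Delta=2^8$. For large $N$, the six patterns can be padded so as to reach $P\oplus I$ whenever 4 divides $N$. The five independent ones can be so padded only when 12 divides $N$. Thus *dependent patterns, which leave the limit unchanged, can decide whether it is attainable in finite time.*

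Our lists are specially constructed, and we make no claim about typical ones. We have not characterised the proper subspaces that can be learned exactly without auxiliary neurons. Nor do we know whether the factor $\log N$ can be removed. By theorem 1(*a*), reducing the number of patterns in theorem 2 all the way to $N$ is equivalent to Hadamard's conjecture.
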